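# Estimating Jump Linear Models When the Noise Level Varies: One Output versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of not knowing the switching epochs of a jump linear model is determined when inputs and outputs are measured in isotropic Gaussian noise whose variance changes from sample to sample within $[\sigma^2,(1+\eta)\sigma^2]$. With known epochs, the error from $N$ samples has order $\sigma/\sqrt N$. With unknown epochs, the answer depends on the number of outputs. For two or more outputs, and under a nondegeneracy condition, the order $\sigma/\sqrt N$ is attained for any number of inputs and submodels. For one output and fixed $\sigma$, the minimax error is $\exp(-\Theta(\log N/\log\log N))$, which is slower than every power of $N$, however small $\eta>0$ is. In that case the order $\sigma/\sqrt N$ is attainable exactly when the signal-to-noise ratio is at least of order $\log N$.

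## I. Introduction

A jump linear model (JLM) applies one of $K$ unknown matrices to each of its inputs. Inputs and outputs are both observed in noise, and the label of the active submodel is hidden. Li, Dong, Ji and Tong [1] estimate the labels by spectral clustering on a subspace (SCS) and then apply total least squares (TLS). In their simulations at high signal-to-noise ratio (SNR), SCS meets the clairvoyant Cramér–Rao bound, which is computed with the labels known.

The noise in [1] has a constant level. The clairvoyant estimator does not need this. Isotropic noise adds a multiple of the identity to the expected Gram matrix of each submodel, so labeled TLS keeps its rate when the level changes at every sample. We ask whether an estimator without labels can do the same.

### A. Related Work

For a constant noise level, root-$N$ estimation without labels is well established. One fits a polynomial that vanishes on the submodels [2] and removes the noise bias from the sample moments. Shklyar [3] proves asymptotic normality for two lines with an unknown common variance. González-Sanz, Mordant, Samperio and Sen [4] obtain root-$N$ estimates of the equations of a general algebraic set when the covariance is known. Switched autoregressions are treated in [5]. These are the closest rate results, and their corrections use one noise law for all samples.

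For unequal levels, [6] gives an algorithm for samples that fall into noise groups, and [7] proves identifiability with one noise parameter per component. Identifiability of infinite Gaussian location-scale mixtures is studied in [8]. We know of no earlier minimax rate for hidden labels with a separate unknown variance at each sample.

Several of our tools are borrowed.

- Recovering a mass from its harmonic moments goes back to Novikov [9], and harmonic exponentials are familiar from Calderón [10].
- Our use of two hyperplanes at an irrational angle is a quantitative dual form of an observation of Gröchenig and Jaming [11]; compare also [12].
- Lower bounds by moment matching are standard [13]. Jia and Vijayaraghavan [14] use a varying scale to hide a planted subspace from low-order moments.

### B. Summary of results, contributions, and organization

Let $R(N,\sigma)$ be the minimax error for the system matrices. With at least two outputs, Theorem 3 gives $R\asymp\sigma/\sqrt N$. The rank condition of [1], under which the number of outputs must grow linearly in $K$, is not needed. With one output and $K\ge2$, Theorem 4 gives

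$$
c\Big(\frac{\sigma}{\sqrt N}+e^{-CJ_*}\Big)\le R(N,\sigma)\le C\Big(\frac{\sigma}{\sqrt N}+e^{-cJ_*}\Big),\qquad
J_*=\frac1{\sigma^2}+\frac{\log N}{\log(e+\sigma^2\log N)}. \tag{1}
$$

Both results hold uniformly in $0<\sigma\le1$. Thus single-output systems have an SNR threshold that applies to every algorithm, and a second output removes it.

The results have limits. They determine orders, and the constants in the two exponents of (1) are not matched. The estimators use global minimization and are not claimed to be computationally efficient. The hard instances use arbitrary switching and a noise level correlated with the signal.

Section II states the model. Sections III and IV give the two structural results, Section V the estimators, and Section VI the rates. Section VII revisits the examples of [1]. Proofs are in the Appendix. The main notation is as follows.

| Symbol | Meaning |
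|---|---|
| $p,\ q,\ m=p+q$ | numbers of inputs, outputs and sensors |
| $L_k=\{(d,\Theta_kd):d\in\mathbb R^p\}$ | graph of submodel $k$ |
| $\mathcal T_k$ | times at which submodel $k$ is active |
| $\mathbb B$ | closed unit ball of $\mathbb R^m$ |
| $\Delta$ | Laplacian |
| $c,\ C$ | positive constants, independent of $N$ and $\sigma$ |

## II. Problem Formulation and Assumptions

We observe
$$
z_n=(x_n,y_n)=u_n+\sigma_nw_n,\qquad u_n=(d_n,\Theta_kd_n)\ \text{ for } n\in\mathcal T_k .
$$
The partition $\{\mathcal T_k\}$ of $\{1,\dots,N\}$, the inputs $d_n$ and the levels $\sigma_n$ are deterministic and unknown.

**A1.** The $w_n$ are independent $\mathcal N(0,I_m)$, and $\sigma^2\le\sigma_n^2\le(1+\eta)\sigma^2$. Here $0<\sigma\le1$, and $\eta\in(0,1]$ is fixed. A known ratio between the input and output variances reduces to this case by rescaling.

**A2.** The tuple $\Theta=(\Theta_1,\dots,\Theta_K)$ lies in a known compact, permutation-invariant set $\mathcal S$ with nonempty interior. Every tuple in $\mathcal S$ has distinct entries. Up to relabeling, $\mathcal S$ may be an arbitrarily small neighborhood of one system.

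**A3.** Each $u_n$ lies in $\mathbb B$. For every $k$ and all unit vectors $a_1,\dots,a_K\in\mathbb R^p$, at least $\kappa N$ indices $n\in\mathcal T_k$ satisfy $\min_i|a_i^Td_n|\ge\kappa$.

This is a persistent excitation condition, and it makes the SNR of order $\sigma^{-2}$. We fix $0<\kappa\le\kappa_0$, where $\kappa_0$ depends on $\mathcal S$ and is specified in Appendix E.

**A4** (used only when $q\ge2$). On $\mathcal S$, $I+\Theta_k\Theta_l^T\ne0$ for $k\ne l$. Equivalently, $L_l^\perp\not\subset L_k$. Only the zero matrix is excluded, so the condition is automatic when $q>p$.

The loss and the minimax error are
$$
\rho(\Theta,\Theta')=\min_{\text{permutations }\varpi}\max_k\|\Theta_k-\Theta'_{\varpi(k)}\|,\qquad
R(N,\sigma)=\inf_{\hat\Theta}\sup\mathbb E\,\rho(\hat\Theta,\Theta).
$$
The norm is the operator norm, and the supremum is over all models satisfying A1–A3. Constants may depend on $p,q,K,\mathcal S,\kappa,\eta$.

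## III. A Harmonic Moment Structure

If $h$ is a harmonic polynomial, the mean value property gives $\mathbb Eh(z_n)=h(u_n)$ for every value of $\sigma_n$. This section determines how well such moments locate the submodels.

### A. Harmonic moments: a sketch of ideas

Take $p=q=1$. The harmonic moments are
$$
\frac1N\sum_n\mathbb E(x_n+iy_n)^j=\sum_k(1+i\Theta_k)^j\,\frac1N\sum_{n\in\mathcal T_k}d_n^j .
$$
For $K=1$, the phase of the second moment reveals the slope. For $K=2$ and a generic angle between the lines, every complex number is a real combination of $(1+i\Theta_1)^j$ and $(1+i\Theta_2)^j$. No equation for the slopes remains. They are restricted only because the real coefficients must be moments of bounded inputs.

With two outputs, there are rotations that fix a given $L_k$ pointwise. We use them to construct harmonic polynomials that vanish on all the submodels, and these supply the missing equations.

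### B. Stability of the harmonic moments

Let $\mathcal C$ be the set of tuples $(\Theta,\mu_1,\dots,\mu_K)$ with the following properties: $\Theta\in\mathcal S$, each $\mu_k$ is a nonnegative measure on $L_k\cap\mathbb B$, the sum $\mu=\sum_k\mu_k$ has mass one, and
$$
\mu_k\{(d,\Theta_kd):\min_i|a_i^Td|\ge\kappa\}\ge\kappa\quad\text{for all unit }a_1,\dots,a_K. \tag{2}
$$
We abbreviate such a tuple to $(\Theta,\mu)$. Under A2 and A3, the empirical measure of the $u_n$ gives an element of $\mathcal C$. The sets in (2) are closed, so $\mathcal C$ is weakly compact.

Let $\mathcal H_j$ be the space of complex homogeneous harmonic polynomials of degree $j$, with the $L^2$ norm of the uniform law on the unit sphere. For a signed measure $\nu$, put
$$
M_j(\nu)=\sup\Big\{\Big|\int h\,d\nu\Big|:h\in\mathcal H_j,\ \|h\|\le1\Big\}.
$$

**Theorem 1.** Let $(\Theta,\mu),(\Theta',\mu')\in\mathcal C$ and $\epsilon_J=\max_{j\le J}M_j(\mu'-\mu)$.

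(a) If $q\ge2$ and A4 holds, there is a constant $J_0$ such that $\rho(\Theta,\Theta')\le C\epsilon_{J_0}$.

(b) If $q=1$, there is a constant $\gamma\in(0,1]$ such that $\rho(\Theta,\Theta')\le C\big(\epsilon_J+(2/3)^J\big)^\gamma$ for every $J\ge0$.

*Proof:* See Appendices A–C.

*Remark 1.* For nearby systems, the proof of (a) uses one explicit harmonic polynomial of degree $3^K-1$.

## IV. Masking by the Noise Level

A lower bound must account for every statistic, harmonic or not. We show that, with one output, a change in a system matrix can be almost exactly cancelled by a change in the joint law of the signal and the noise level.

Given an integer $J\ge1$, let $\pi_\Theta$ be the following law of $(k,u,\tau)$. The label $k$ is uniform, $u$ is uniform on $L_k\cap\mathbb B$, and $\tau$ is independent and uniform on $[0,1/J]$. For any law $\pi$ of such a triple, let $f_\pi$ be the density of $u+\sqrt{\sigma^2+\tau}\,w$, where $w$ is an independent standard Gaussian vector.

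**Theorem 2.** Let $q=1$ and $K\ge2$. There are $\Theta\in\mathcal S$ and constants $C_1,C_2>1$ with the following property. For every $J\ge1$, there exist $\Theta'\in\mathcal S$ with $\rho(\Theta,\Theta')=C_1^{-J}$ and a probability law $\pi$ with $\frac12\pi_\Theta\le\pi\le\frac32\pi_\Theta$ such that
$$
\|f_\pi-f_{\pi_{\Theta'}}\|_{L^1}\le2\Big(\frac{C_2}{\sigma\sqrt J}\Big)^J\qquad\text{whenever }\sigma\sqrt J\ge2C_2 .
$$

*Proof:* See Appendix D.

*Remark 2.* The same conclusion holds when $p>q\ge2$ and A4 fails at an interior point of $\mathcal S$; see the end of Appendix D. The lower bound in (1) then follows as well, so A4 cannot simply be dropped.

## V. The Estimation Algorithms

Let $\zeta=a+ib$, where $(a,b)$ is a uniformly random orthonormal pair in $\mathbb R^m$. Since $\zeta^T\zeta=0$, the function $e^{t\zeta^Tz}$ is harmonic in $z$. For $t>0$, define
$$
\Psi_\mu(\zeta)=\int e^{t\zeta^Tu}\,d\mu(u),\qquad\|\Psi\|^2=\mathbb E_\zeta|\Psi(\zeta)|^2 .
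$$

**Algorithm 1 (harmonic moment fit).**

1. Form $\hat\Psi(\zeta)=N^{-1}\sum_ne^{t\zeta^Tz_n}$.
2. Choose $(\hat\Theta,\hat\mu)\in\mathcal C$ to minimize $\|\hat\Psi-\Psi_{\hat\mu}\|$, and return $\hat\Theta$.

For one output at very high SNR, we use TLS equations with the ambiguous samples trimmed away. Let
$$
B=\max_{\mathcal S,\,k}\|\Theta_k\|,\qquad\vartheta=\kappa\min_{\mathcal S,\,k\ne l}\|\Theta_k-\Theta_l\|,\qquad\vartheta'=\frac{\vartheta}{8B+16}.
$$
Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For a candidate $\Theta'$, define
$$
\ell_k(z)=y-\Theta_k'x,\qquad
\hat d_k(z)=x+\frac{\Theta_k'^T\ell_k(z)}{1+\|\Theta_k'\|^2},
$$
$$
W_k(d)=\prod_{l\ne k}\big[1-\chi\big(4(\Theta_k'-\Theta_l')d/\vartheta\big)\big],\qquad
\psi_k=\ell_k\,\chi(\ell_k/\vartheta')\,W_k(\hat d_k)\,\hat d_k .
$$
Here $\hat d_k(z)$ is the input coordinate of the orthogonal projection of $z$ on $L_k'$. Put $\bar\psi_k(\Theta')=N^{-1}\sum_n\psi_k(z_n)$.

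**Algorithm 2 (trimmed TLS, $q=1$).**

1. Choose $\tilde\Theta\in\mathcal S$ to minimize $Q(\Theta')=N^{-1}\sum_n\min_k|\ell_k(z_n)|$.
2. Return a minimizer of $\max_k|\bar\psi_k(\Theta')|$ over $\Theta'\in\mathcal S$ with $\rho(\Theta',\tilde\Theta)\le\delta_1/2$. The constant $\delta_1$ is fixed in Appendix G.

All criteria are continuous on compact sets, so measurable minimizers exist.

## VI. Performance Analysis

With known labels, $N^{-1}\sum_{n\in\mathcal T_k}z_nz_n^T$ fluctuates by $O(\sigma/\sqrt N)$ around its mean. That mean has leading eigenspace $L_k$ and eigengap at least $\kappa^3$. Labeled TLS therefore has error $O(\sigma/\sqrt N)$ for every $q\ge1$. This is the benchmark.

### A. Two or more outputs

**Theorem 3.** Let $q\ge2$ and assume A4. There is a constant $N_0$ such that, for all $N\ge N_0$ and $0<\sigma\le1$,
$$
c\,\sigma/\sqrt N\le R(N,\sigma)\le C\sigma/\sqrt N .
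$$
Algorithm 1 with $t=1$ attains the upper bound without knowing $\sigma$.

*Proof:* See Appendices E and F.

### B. One output

**Theorem 4.** Let $q=1$ and $K\ge2$. There is a constant $N_0$ such that (1) holds for all $N\ge N_0$ and $0<\sigma\le1$. The upper bound is attained by Algorithm 1 with $t=\sqrt{\log N}/(8\sigma)$ when $\sigma^2\log N\ge1$, and by Algorithm 2 otherwise.

*Proof:* See Appendices E–G.

**Corollary 5.** Let $q=1$ and $K\ge2$.

(a) For each fixed $\sigma$ and all sufficiently large $N$,
$$
N^{-C/\log\log N}\le R(N,\sigma)\le N^{-c/\log\log N}.
$$

(b) Let $N\ge N_0$. If $\sigma^{-2}\ge C\log N$, then $R\asymp\sigma/\sqrt N$. If $\sigma^{-2}\le c\log N$, then $R\ge cN^{-1/4}$.

*Proof:* Write $\Lambda=\sigma^2\log N$, so that
$$
J_*=\Big(\frac1\Lambda+\frac1{\log(e+\Lambda)}\Big)\log N .
$$
For fixed $\sigma$, this is asymptotic to $\log N/\log\log N$. If $\Lambda$ is below a small constant, then $e^{-cJ_*}\le e^{-c/\sigma^2}\le C\sigma/\sqrt N$. If $\Lambda$ is above a large constant, then $CJ_*\le\frac14\log N$. ∎

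*Remark 3.* For fixed $\sigma$, the variances in the hard instances differ from each other by only $O(\log\log N/\log N)$.

## VII. Examples

### A. SISO JLM with two subsystems

The first example of [1] has slopes $0.7$ and $0.8$, and Theorem 4 applies to every small neighborhood of this system. If the noise variance may vary by one percent, then at a fixed SNR no estimator, SCS included, converges uniformly at a polynomial rate. Adding a second output, with independent noise of the same level $\sigma_n$, gives $q>p$. Theorem 3 then restores the order $\sigma/\sqrt N$.

### B. A system with two inputs and two outputs

The second example of [1] has two $2\times2$ matrices with positive entries, so A4 holds near it and Theorem 3 applies. This remains true after adding any number of distinct submodels with positive entries. The rank condition of [1] already fails at $K=3$.

## VIII. Conclusions

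Hidden switching and a varying noise level are each compatible with root-$N$ estimation. Together they reduce single-output systems to a subpolynomial rate, while nondegenerate systems with two outputs keep the clairvoyant order.

We have not determined the best constant in the exponent of (1), an efficient implementation of Algorithm 1, or the rate when $p=q\ge2$ and A4 fails.

## References

[1] L. Li, W. Dong, Y. Ji and L. Tong, "Spectral clustering on subspace for parameter estimation of jump linear models," arXiv:1307.0326.

[2] R. Vidal, S. Soatto, Y. Ma and S. Sastry, "An algebraic geometric approach to the identification of a class of linear hybrid systems," *Proc. IEEE CDC*, 2003.

[3] S. Shklyar, "Equivariant adjusted least squares estimator in two-line fitting model," arXiv:1604.02928.

[4] A. González-Sanz, G. Mordant, Á. Samperio and B. Sen, "Estimation of algebraic sets: extending PCA beyond linearity," arXiv:2508.01976.

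[5] S. Hojjatinia, C. Lagoa and F. Dabbene, "Identification of switched autoregressive and switched autoregressive exogenous systems from large noisy data sets," arXiv:1908.11713.

[6] A. S. Xu, L. Balzano and J. A. Fessler, "HeMPPCAT: mixtures of probabilistic principal component analysers for data with heteroscedastic noise," arXiv:2301.08852.

[7] S. Chakraborty and X. Nguyen, "Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces," arXiv:2604.17236.

[8] N. N. Nguyen and X. Nguyen, "Identifiability of infinite location-scale Gaussian mixtures," arXiv:2611.29836.

[9] P. S. Novikov, "Sur le problème inverse du potentiel," *Dokl. Akad. Nauk SSSR*, vol. 18, 1938.

[10] A. P. Calderón, "On an inverse boundary value problem," *Seminar on Numerical Analysis and its Applications to Continuum Physics*, 1980.

[11] K. Gröchenig and P. Jaming, "The Cramér–Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs," arXiv:1608.06738.

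[12] M. Agranovsky and E. T. Quinto, "Injectivity sets for the Radon transform over circles and complete systems of radial functions," *J. Funct. Anal.*, vol. 139, 1996.

[13] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[14] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594.

[15] S. Axler, P. Bourdon and W. Ramey, *Harmonic Function Theory*, 2nd ed., Springer, 2001.

[16] J. Korevaar and J. L. H. Meyers, "Logarithmic convexity for supremum norms of harmonic functions," *Bull. London Math. Soc.*, vol. 26, 1994.

## Appendix

### A. Reduction of Theorem 1 to nearby systems

We use two standard facts.

- The space $\mathcal H_j$ has dimension $D_j\le\min\{m^j,\,C(j+1)^{m-2}\}$. Its reproducing kernel $Z_j$ satisfies $Z_j(u,u)=D_j|u|^{2j}$. Every $O(m)$-invariant kernel that lies in $\mathcal H_j$ in each variable is a multiple of $Z_j$ [15, Ch. 5].
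- (Three-ball inequality [16].) There are $C$ and $\theta\in(0,1)$, depending only on $m$, such that for concentric balls and $U$ harmonic on $B_{4a}$,
$$
\sup_{B_{2a}}|U|\le C\big(\sup_{B_a}|U|\big)^\theta\big(\sup_{B_{4a}}|U|\big)^{1-\theta}.
$$

Applying (2) to top right singular vectors gives the following form of excitation.

**(E)** For any $K$ real-linear maps $F_1,\dots,F_K$ on $\mathbb R^p$, the set where $|F_id|\ge\kappa\|F_i\|$ for all $i$ has $\mu_k$-mass at least $\kappa$.

Put $\nu=\mu'-\mu$ and $U=\Phi*\nu$, where $\Phi$ is the fundamental solution of $\Delta$. Then $U$ is locally integrable, $\Delta U=\nu$, and $U$ is harmonic off the cone $\mathcal A=\bigcup_k(L_k\cup L_k')$.

For $3\le|z|\le7$, the function $u\mapsto\Phi(z-u)$ is harmonic on $|u|<3$ and bounded by $C$ on $|u|=2$. Its component in $\mathcal H_j$ therefore has norm at most $C2^{-j}$. Since $M_j(\nu)\le2\sqrt{D_j}$,
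$$
\epsilon:=\sup_{3\le|z|\le7}|U(z)|\le C\sum_j2^{-j}M_j(\nu)\le C\big(\epsilon_J+(2/3)^J\big). \tag{3}
$$

Suppose that all $M_j(\nu)$ vanish. Then $U=0$ on the shell $3\le|z|\le7$. Every point off $\mathcal A$ is joined to this shell by a ray avoiding $\mathcal A$. By analyticity, $U=0$ off $\mathcal A$, and hence $\nu=0$.

If some $\Theta_k'$ differed from every $\Theta_l$, then (E) for the maps $\Theta_k'-\Theta_l$ would give $\mu'$ positive mass outside $\bigcup_lL_l$. This contradicts $\nu=0$, so $\rho(\Theta,\Theta')=0$.

For any $\delta_0>0$, the open sets $\{M_j(\nu)>0\}$ thus cover the compact set of pairs with $\rho\ge\delta_0$. A finite subcover gives $J_0$ and $c$ such that $\epsilon_{J_0}\ge c$ on that set. There we also have $\epsilon_J+(2/3)^J\ge\min\{c,(2/3)^{J_0}\}$ for all $J$. As $\rho$ is bounded, both parts of Theorem 1 hold when $\rho\ge\delta_0$.

It remains to treat $0<\delta=\rho(\Theta,\Theta')\le\delta_0$ for a small constant $\delta_0$. Relabel so that $\|\Theta_k'-\Theta_k\|\le\delta$ for all $k$, and so that $\Theta_1'=\Theta_1+\delta E$ with $\|E\|=1$.

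### B. Proof of Theorem 1(a)

*Step 1: choice of rotations.* For each $l$, take an orthonormal pair $a_l,b_l\in L_l^\perp$. Put $\zeta=a_1+ib_1$ and $S_l=a_lb_l^T-b_la_l^T$. For $v=(d,\Theta_1d)\in L_1$, define
$$
f_1(d)=\zeta^T(0,Ed),\qquad f_l(d)=\zeta^TS_lv\quad(l\ge2).
$$
We claim that the pairs can be chosen with $\|f_l\|\ge c$ for all $l$.

Fix $l\ge2$ and suppose that every choice of $S_l$ maps $L_1$ into itself. Since $L_1\ne L_l$, some $v\in L_1$ has projection $\lambda a$ on $L_l^\perp$, with $\lambda\ne0$ and $|a|=1$. For any unit $b\in L_l^\perp$ orthogonal to $a$, the matrix $ab^T-ba^T$ sends $v$ to $-\lambda b$ and $b$ to $a$. Thus $L_l^\perp\subset L_1$, contrary to A4.

So we can choose $S_l$ and $v_l\in L_1$ with $S_lv_l\notin L_1$. Also $(0,Ed)\notin L_1$ for some $d$. Choose $a_1\in L_1^\perp$ orthogonal to none of these $K$ vectors. Then no $f_l$ is zero. The pairs can be chosen continuously near each $(\Theta,E)$, so compactness gives the uniform bound.

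*Step 2: a harmonic polynomial with a prescribed leading term.* Let
$$
r=\frac{3^K-1}2,\qquad F(v)=\prod_{l=1}^Kf_l(d)^{3^{l-1}}.
$$
Then $F$ is homogeneous of degree $r$ on $L_1$. Write $z=v+s$ with $v\in L_1$ and $s\in L_1^\perp$. Define the finite sum
$$
h_0(z)=(\zeta^Ts)^r\sum_{j\ge0}c_j|s|^{2j}\Delta_v^j\bar F(v),\qquad c_0=1,\quad c_{j+1}=\frac{-c_j}{(2j+2)(2j+2r+q)} .
$$
The identity $\Delta_s\big(|s|^{2j}(\zeta^Ts)^r\big)=2j(2j+2r+q-2)|s|^{2j-2}(\zeta^Ts)^r$ shows that $h_0\in\mathcal H_{2r}$.

*Step 3: vanishing on the other submodels.* The operator $X_lf(z)=\nabla f(z)^TS_lz$ generates rotations, so it preserves $\mathcal H_{2r}$. For $l\ge2$, set
$$
r_l=\frac{3^{l-1}+1}2,\qquad Y_l=\prod_{|j|<r_l}(X_l-ij),\qquad h=Y_2Y_3\cdots Y_Kh_0\in\mathcal H_{2r}.
$$
The operator $Y_l$ has $3^{l-1}$ first-order factors.

Use the coordinate $w=(a_l+ib_l)^Tz$ together with coordinates orthogonal to $a_l,b_l$. A monomial containing $w^\alpha\bar w^\beta$ is an eigenvector of $X_l$ with eigenvalue $-i(\alpha-\beta)$. It is killed by $Y_l$ unless $|\alpha-\beta|\ge r_l$. Hence every polynomial in the range of $Y_l$ vanishes to order $r_l$ on $L_l$.

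The operators $Y_2,\dots,Y_{l-1}$ lower this order by at most $3+\dots+3^{l-2}=r_l-2$. So $h$ and $\nabla h$ vanish on $L_l$ for every $l\ge2$.

*Step 4: behavior near $L_1$.* If $f=(\zeta^Ts)^kG(v)+O(|s|^{k+1})$ is a polynomial and $k\ge1$, then
$$
(X_l-ij)f=k(\zeta^Ts)^{k-1}f_l(d)\,G(v)+O(|s|^k).
$$
There are $r-1$ factors in all, so
$$
h=r!\,(\zeta^Ts)\,\bar F(v)\prod_{l\ge2}f_l(d)^{3^{l-1}}+O(|s|^2).
$$
All coefficients of $h$ are bounded by a constant. Consequently $h=0$ on $L_1$, and on $\mathbb B$,
$$
h(d,\Theta_1'd)=r!\,\delta\,|F(d,\Theta_1d)|^2+O(\delta^2),\qquad h=O(\delta^2)\ \text{ on }L_l'\quad(l\ge2).
$$
By (E), $|F|\ge c$ on a set of $\mu_1'$-mass at least $\kappa$. Since $\int h\,d\mu=0$,
$$
CM_{2r}(\nu)\ge\Big|\int h\,d\mu'\Big|\ge c\delta-C\delta^2 .
$$
Take $\delta_0$ small and $J_0\ge2r$. ∎

### C. Proof of Theorem 1(b)

By (3), it suffices to prove $\delta^3\le C\epsilon^{\gamma_0}$ for a constant $\gamma_0\in(0,1]$. Use orthonormal coordinates $z=(v,s)$, where $v\in L_1$ and $s\in\mathbb R$ is the signed distance to $L_1$. On $L_1'$, the linear function $s$ has norm at most $\delta$.

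*Step 1: localization.* Apply (E) to $\mu_1'$ with the maps $E$ and $\Theta_1'-\Theta_l'$, $l\ge2$. For small $\delta_0$, this gives a constant $c_0\in(0,1]$ and a set of $\mu_1'$-mass at least $\kappa$ on which $|s|\ge c_0\delta$ and the distance to each $L_l,L_l'$ $(l\ge2)$ is at least $c_0$. Put
$$
r=\frac{c_0}8,\qquad r'=\frac r{24p},\qquad\lambda=\frac{16}{r^2}\log\frac1\delta .
$$
For small $\delta_0$, we have $\lambda^{-1/2}\le r$ and $\delta\le\min\{r',\lambda^{-1/2}/(2p)\}$.

Cover the set by $C\lambda^{p/2}$ pieces of diameter $\lambda^{-1/2}$. It then contains a point $u_0=(v_0,s_0)$ with
$$
\mu_1'\{|u-u_0|\le\lambda^{-1/2}\}\ge c\lambda^{-p/2}. \tag{4}
$$
Orient $s$ so that $s_0>0$. The cylinder $\mathcal Z=\{|v-v_0|\le2r,\ |s|\le2r'\}$ lies within $c_0/2$ of $u_0$. Hence it is at distance at least $c_0/2$ from each $L_l,L_l'$ $(l\ge2)$, and $s\ge c_0\delta/2$ on $\mathcal Z\cap L_1'$.

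*Step 2: a harmonic test function.* Let
$$
g(v)=e^{-\lambda|v-v_0|^2},\qquad H(v,s)=\sum_{j\ge0}\frac{(-1)^js^{2j+1}}{(2j+1)!}\Delta^jg(v).
$$
For any $b>0$, Cauchy's estimate on a polydisc of radii $b/\sqrt p$ gives
$$
|\Delta^jg(v)|\le(2j)!\,(p/b)^{2j}\exp\big(\lambda b^2-\lambda(|v-v_0|-b)_+^2\big).
$$
Thus the series converges everywhere, $H$ is harmonic, and $H=0$ on $L_1$. Taking $b=\lambda^{-1/2}$ gives
$$
|H-sg|\le C\lambda\delta^3\qquad\text{for }|s|\le\delta. \tag{5}
$$
Taking $b=r/4$ gives $|H|\le Ce^{\lambda r^2/16}=C/\delta$ for $|s|\le3r'$. If also $|v-v_0|\ge3r/4$, it gives $|H|\le Ce^{-\lambda r^2/8}=C\delta^2$. By interior gradient estimates, $\nabla H$ obeys the first bound on $\mathcal Z$ and the second on $\mathcal Z\cap\{|v-v_0|\ge r\}$.

Let $0\le\phi\le1$ be a smooth cutoff of fixed shape, supported in $\mathcal Z$ and equal to $1$ on $\{|v-v_0|\le r,\ |s|\le r'\}$. Then $\int\phi H\,d\mu=0$. By (4) and (5),
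$$
\int U\,\Delta(\phi H)\,dz=\int\phi H\,d\mu_1'\ge c\delta\lambda^{-p/2}-C\lambda\delta^3. \tag{6}
$$

*Step 3: propagation of smallness.* The function $\Delta(\phi H)=2\nabla\phi\cdot\nabla H+H\Delta\phi$ is supported on the part of $\mathcal Z$ where $|v-v_0|\ge r$ or $|s|\ge r'$. Since $\|U\|_{L^1(\mathcal Z)}\le C$, the first region contributes at most $C\delta^2$ to the left side of (6).

For small $\delta_0$, a point $z$ in the second region has $|z|\le2$ and distance at least $r'/2$ from $\mathcal A$. As $\mathcal A$ is a cone, the whole segment from $z$ to $z+4z/|z|$ keeps this distance. So $U$ is harmonic and bounded by $C$ within $r'/4$ of the segment, and $|U|\le\epsilon$ within $r'/4$ of its far end.

Apply the three-ball inequality along the segment, with $a=r'/16$ and centers at most $a$ apart. The number of steps is bounded, so $|U(z)|\le C\epsilon^{\gamma_0}$. Hence
$$
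c\delta\lambda^{-p/2}\le C\lambda\delta^3+C\delta^2+C\epsilon^{\gamma_0}/\delta .
$$
Since $\lambda$ is logarithmic in $1/\delta$, this gives $\delta^3\le C\epsilon^{\gamma_0}$ for small $\delta_0$. ∎

### D. Proof of Theorem 2

The angle $\alpha$ between $L_1$ and $L_2$ is continuous and nonconstant on every ball in $\mathcal S$. Choose an interior $\Theta$ for which $\alpha$ is a quadratic irrational multiple of a right angle. Liouville's inequality gives $|\sin j\alpha|\ge c/j$ for $j\ge1$.

Write $|P|_1$ for the sum of the absolute coefficients of a polynomial. This norm is submultiplicative. A fixed linear change of variables increases it by at most a factor $C^j$ in degree $j$.

*Step 1: splitting polynomials.* Let $\xi^{(k)}$ be orthonormal coordinates of the projection of $\xi\in\mathbb R^m$ on $L_k$. We claim that every real homogeneous $P$ of degree $j\ge1$ is a real combination of the terms
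$$
(\xi^{(k)})^\beta|\xi|^{2l},\qquad k\in\{1,2\},\quad|\beta|+2l=j, \tag{7}
$$
with absolute coefficients summing to at most $C^j|P|_1$.

Write $\xi=(v,w)$ with $v\in L_1\cap L_2$. Here $w\in\mathbb C$ is a coordinate on the orthogonal plane, in which the two hyperplanes have traces $\mathbb R$ and $e^{i\alpha}\mathbb R$. Then $P$ is a combination of terms $v^\beta|w|^{2l}\operatorname{Re}w^n$ and $v^\beta|w|^{2l}\operatorname{Im}w^n$ with $n\le j$. For $n\ge1$,
$$
\operatorname{Im}w^n=\frac{\operatorname{Re}(e^{-i\alpha}w)^n-\cos(n\alpha)\operatorname{Re}w^n}{\sin n\alpha}.
$$
By the Chebyshev recurrence, $\operatorname{Re}w^n$ is a polynomial in $\operatorname{Re}w$ and $|w|^2$ with coefficient sum at most $3^n$. The same holds with $e^{-i\alpha}w$ in place of $w$. Substituting $|w|^2=|\xi|^2-|v|^2$ proves the claim.

*Step 2: the moments to be matched.* For a signed measure $\pi$ on triples $(k,u,\tau)$, let
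$$
G_\pi(\xi)=\int e^{\xi^Tu+\tau|\xi|^2/2}\,d\pi,
$$
and let $G_{\pi,j}$ be its homogeneous part of degree $j$. For a probability law with $|u|\le1$ and $0\le\tau\le1/J$, comparison of power series gives
$$
|G_{\pi,j}|_1\le t^{-j}\exp\big(\sqrt m\,t+mt^2/(2J)\big)\qquad\text{for all }t>0. \tag{8}
$$

Obtain $\Theta'$ by moving $\Theta_1$ a small distance $\delta$. There is an orthogonal matrix $O$ with $OL_1=L_1'$ and $\|O-I\|\le C\delta$. Put $P_j=G_{\pi_{\Theta'},j}-G_{\pi_\Theta,j}$. Differentiating along the segment from $u$ to $Ou$ bounds $|P_j|_1$ by $C\delta t$ times the right side of (8). With $t=J$,
$$
P_0=0,\qquad|P_j|_1\le\delta\,C^JJ^{-j}. \tag{9}
$$

*Step 3: matching them.* For $0\le j\le J$, there is a polynomial $\omega_j$ with $|\omega_j|\le C^J$ on $[0,1]$ and
$$
\int_0^1x^l\omega_j(x)\,dx=\mathbf 1_{l=j}\qquad(0\le l\le J).
$$
Indeed, take $\omega_j=\sum_{n\le J}(2n+1)\,c_{nj}\tilde P_n$, where $\tilde P_n=\sum_jc_{nj}x^j$ is the shifted Legendre polynomial. It satisfies $|\tilde P_n|\le1$ and $|c_{nj}|=\binom nj\binom{n+j}j\le8^n$.

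Consider a term (7) with $j\le J$. The cube $[0,p^{-1/2}]^p$ in the coordinates of $L_k$ lies in $\mathbb B$. On $\{k\}\times[0,p^{-1/2}]^p\times[0,1/J]$, take the signed measure whose density with respect to the uniform law is
$$
\beta!\,p^{|\beta|/2}\,l!\,(2J)^l\,\omega_l(J\tau)\prod_{a=1}^p\omega_{\beta_a}\big(\sqrt p\,u^{(k)}_a\big).
$$
Its transform $G$ equals that term plus terms of degree above $J$. Since $\beta!\,l!\,J^l\le J^j$, its density with respect to $\pi_\Theta$ is at most $C^JJ^j$ in absolute value.

Combine these measures using Step 1 and (9). We obtain a signed measure $\upsilon$ with $G_{\upsilon,j}=P_j$ for all $j\le J$ and $|\upsilon|\le\delta C^J\pi_\Theta$. Its total mass is $P_0=0$.

Take $\delta=C_1^{-J}$ with $C_1$ large. Then $\Theta'\in\mathcal S$ and $\rho(\Theta,\Theta')=\delta$. Moreover, $\pi=\pi_\Theta+\upsilon$ is a probability law between $\frac12\pi_\Theta$ and $\frac32\pi_\Theta$, and $G_\pi$ agrees with $G_{\pi_{\Theta'}}$ through degree $J$.

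*Step 4: the remaining degrees.* Let $\varphi$ be the $\mathcal N(0,\sigma^2I)$ density and $f=f_\pi-f_{\pi_{\Theta'}}$. As $\tau\le1/J\le\sigma^2/4$, we have $f/\varphi\in L^2(\varphi)$. Write
$$
G_\pi(\xi)-G_{\pi_{\Theta'}}(\xi)=\int e^{\xi^Tz-\sigma^2|\xi|^2/2}f(z)\,dz=\sum_\beta g_\beta\xi^\beta .
$$
The exponential is the generating function of the Hermite polynomials. By the Cauchy–Schwarz inequality and Parseval's identity,
$$
\|f\|_{L^1}^2\le\int f^2/\varphi=\sum_\beta\beta!\,\sigma^{-2|\beta|}g_\beta^2 .
$$
For $j>J$, take $t=\sqrt{Jj}$ in (8). For either law, this bounds the part of degree $j$ by $C_2^j(Jj)^{-j/2}$, with $C_2=e^{\sqrt m+m/2}$. Therefore
$$
\|f\|_{L^1}\le2\sum_{j>J}\sqrt{j!}\,\sigma^{-j}C_2^j(Jj)^{-j/2}\le2\sum_{j>J}\Big(\frac{C_2}{\sigma\sqrt J}\Big)^j\le2\Big(\frac{C_2}{\sigma\sqrt J}\Big)^J.\qquad∎
$$

*Proof of Remark 2.* Let $I+\Theta_1\Theta_2^T=0$. Since $p>q$, we can move $\Theta_1$ in a direction $E\ne0$ with $E\Theta_2^T=0$. Both $L_1$ and $L_1'$ then contain $L_2^\perp$, so each $P_j$ is invariant under the orthogonal group of $L_2^\perp$. It is therefore a polynomial in $\xi^{(2)}$ and $|\xi|^2-|\xi^{(2)}|^2$, whose coefficients are read off by restricting to one axis of $L_2^\perp$. This replaces Step 1, with the same bound. Steps 2–4 are unchanged. ∎

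### E. Lower bounds in Theorems 3 and 4

*From random to deterministic inputs.* Draw $N$ independent triples from a law whose $(k,u)$-marginal is at least half that of $\pi_\Theta$ and has the same support. Set $\sigma_n^2=\sigma^2+\tau_n$.

Under $\pi_\Theta$, given $k$, the input is uniform on an ellipsoid in the unit ball that contains a ball of fixed radius. So, for a small constant $\kappa_0$ and any unit $a_1,\dots,a_K$, the event
$$
\{\text{the label is }k,\ \ \min_i|a_i^Td|\ge2\kappa_0\}
$$
has probability at least $1/(4K)\ge2\kappa_0$ under the sampling law. Apply Chebyshev's inequality to all $K$-tuples from a $\kappa_0$-net of the unit sphere. It follows that A3 holds with probability at least $7/8$ when $N\ge N_0$.

Now suppose that two such laws, for systems at distance $\delta$, respect A1 and give laws of $(z_1,\dots,z_N)$ within total variation distance $1/16$. Under one of them, any estimator has loss at least $\delta/2$ with probability at least $15/32$. Discarding the draws that violate A3 gives
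$$
R\ge\frac\delta2\Big(\frac{15}{32}-\frac18\Big)\ge\frac\delta8. \tag{10}
$$

*The term $\sigma/\sqrt N$.* Take an interior $\Theta$, move $\Theta_1$ by $\delta=c\sigma/\sqrt N$, and use $\pi_\Theta,\pi_{\Theta'}$ with $\tau$ set to zero. Couple the signals by a rotation within $C\delta$ of the identity. By convexity, the Kullback–Leibler divergence between the samples is at most $CN\delta^2/\sigma^2$. Pinsker's inequality and (10) give $R\ge c\sigma/\sqrt N$ for every $q$.

*The term $e^{-CJ_*}$.* Let $\Lambda=\sigma^2\log N$. Apply Theorem 2 with $J=\lceil AJ_*\rceil$, where $A\ge\max\{4,1/\eta\}$ is a large constant. Then $1/J\le\eta\sigma^2$, so A1 holds. Also
$$
\sigma^2J\ge A\Big(1+\frac\Lambda{\log(e+\Lambda)}\Big)\ge4C_2^2\sqrt{e+\Lambda}
$$
for large $A$, uniformly in $\Lambda\ge0$. The two densities therefore have $L^1$ distance at most
$$
2\cdot2^{-J}(e+\Lambda)^{-J/4}\le2\cdot2^{-J}N^{-A/4}\le\frac1{8N}.
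$$
Their $N$-fold products are within total variation distance $1/16$. By (10), $R\ge C_1^{-J}/8\ge ce^{-CJ_*}$. ∎

### F. Upper bounds for Algorithm 1

Let $\mu$ be the empirical measure of the $u_n$. For $\zeta=a+ib$,
$$
\mathbb Ee^{t\zeta^Tz_n}=e^{t\zeta^Tu_n},\qquad\mathbb E|e^{t\zeta^Tz_n}|^2=e^{2ta^Tu_n+2t^2\sigma_n^2}.
$$
Put $\nu=\hat\mu-\mu$. The minimizing property gives $\|\Psi_\nu\|\le2\|\hat\Psi-\Psi_\mu\|$. Since $\sigma_n^2\le2\sigma^2$,
$$
\mathbb E\|\Psi_\nu\|^2\le\frac4N\,e^{2t}\big(e^{4\sigma^2t^2}-1\big). \tag{11}
$$

The kernel $\mathbb E_\zeta[(\zeta^Tu)^j(\bar\zeta^Tv)^j]$ is invariant and lies in $\mathcal H_j$ in each variable, so it equals $c_jZ_j(u,v)$. For a unit vector $u$, Jensen's inequality gives $c_jD_j=\mathbb E_\zeta|\zeta^Tu|^{2j}\ge(2/m)^j$. Thus $c_j\ge m^{-2j}$.

The law of $\zeta$ is invariant under multiplication by unit complex numbers, so different degrees are orthogonal. Also $M_j(\nu)^2=\iint Z_j\,d\nu\,d\nu$. Hence
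$$
\|\Psi_\nu\|^2=\sum_j\frac{t^{2j}c_j}{j!^2}M_j(\nu)^2,\qquad\text{and so}\qquad M_j(\nu)\le\Big(\frac{mj}t\Big)^j\|\Psi_\nu\|. \tag{12}
$$

*Two or more outputs.* With $t=1$, Theorem 1(a), (11) and (12) give $\mathbb E\rho\le C\sigma/\sqrt N$. This completes the proof of Theorem 3.

*One output, $\Lambda\ge1$.* Here $t=\log N/(8\sqrt\Lambda)$, so $2t+4\sigma^2t^2\le\frac12\log N$. Then (11) gives $\mathbb E\|\Psi_\nu\|\le2N^{-1/4}$. Let
$$
J=\Big\lfloor\frac{\log N}{8m\log(e+\Lambda)}\Big\rfloor .
$$
For $j\le J$, we have $(mj/t)^j\le(e+\Lambda)^J\le N^{1/8}$. Thus $\mathbb E\epsilon_J\le2N^{-1/8}$. By Theorem 1(b) and Jensen's inequality,
$$
\mathbb E\rho\le C\big(N^{-1/8}+(2/3)^J\big)^\gamma\le Ce^{-cJ_*}.
$$
The last step uses $J_*\le3\log N/\log(e+\Lambda)$, which holds for $\Lambda\ge1$. ∎

### G. Upper bound for Algorithm 2

Let $q=1$ and $\Lambda<1$. Then $J_*\le2/\sigma^2$, so it suffices to show
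$$
\mathbb E\rho(\hat\Theta,\Theta)\le C\sigma/\sqrt N+Ce^{-c/\sigma^2}. \tag{13}
$$
The loss is bounded, so we may assume $\sigma\le\sigma_0$ for a small constant $\sigma_0$.

*Step 1: the mean of the equations.* Let $\delta=\rho(\Theta,\Theta')\le\vartheta'/2$, with labels matched. For $n\in\mathcal T_l$, the residual $\ell_l(z_n)$ is Gaussian with mean $(\Theta_l-\Theta_l')d_n$ and variance at most $C\sigma^2$. It exceeds $\vartheta'$ in absolute value with probability at most $Ce^{-c/\sigma^2}$.

If $\psi_k(z)\ne0$, then $|\ell_k(z)|\le2\vartheta'$ and $|\hat d_k(z)-x|\le\vartheta'$. For $l\ne k$, it follows that
$$
|\ell_l(z)|\ge\vartheta/4-2B\vartheta'-2\vartheta'=2\vartheta'.
$$
Hence $\mathbb E\psi_k(z_n)=O(e^{-c/\sigma^2})$ for $n\notin\mathcal T_k$.

For $n\in\mathcal T_k$, the variables $\ell_k(z_n)$ and $\hat d_k(z_n)$ are independent, since they depend on orthogonal components of an isotropic Gaussian vector. Also $\mathbb E|\hat d_k(z_n)-d_n|\le C(\sigma+\delta)$, and $W_k$ is bounded and Lipschitz. Therefore
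$$
\mathbb E\psi_k(z_n)=\big[(\Theta_k-\Theta_k')d_n+O(e^{-c/\sigma^2})\big]\big[W_k(d_n)d_n+O(\sigma+\delta)\big].
$$
Apply (E) to the $K-1$ maps $\Theta_k'-\Theta_l'$ and one arbitrary unit linear form. This gives
$$
\frac1N\sum_{n\in\mathcal T_k}W_k(d_n)d_nd_n^T\succeq\kappa^3I .
$$
So there are constants $\delta_1,\sigma_0$ such that, for $\delta\le\delta_1$ and $\sigma\le\sigma_0$,
$$
c\delta-Ce^{-c/\sigma^2}\le\max_k|\mathbb E\bar\psi_k(\Theta')|\le C\delta+Ce^{-c/\sigma^2}. \tag{14}
$$

*Step 2: fluctuations.* The function $\psi_k$ is smooth in $(\Theta',z)$. For $\Theta'$ in a ball containing $\mathcal S$, each of its derivatives is bounded by a polynomial in $|z|$. By the Gaussian Poincaré inequality, each $\Theta'$-derivative of $\bar\psi_k$ of order at most $Kp$ has variance at most $C\sigma^2/N$. Sobolev embedding on that ball gives
$$
\mathbb E\,\Xi\le C\sigma/\sqrt N,\qquad\Xi:=\sup_{\Theta'\in\mathcal S}\max_k|\bar\psi_k(\Theta')-\mathbb E\bar\psi_k(\Theta')|. \tag{15}
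$$

*Step 3: the initial estimate.* Let $Q_0$ be the criterion $Q$ evaluated on the $u_n$. Then $Q_0(\Theta)=0$, and (E) gives
$$
Q_0(\Theta')\ge\kappa^2\max_k\min_l\|\Theta_k-\Theta_l'\|\ge c\,\rho(\Theta,\Theta').
$$
For the last inequality, note that the max-min equals $\rho$ whenever it is below half the minimal separation, and that $\rho$ is bounded.

Moreover $|Q-Q_0|\le CV$, where $V=N^{-1}\sum_n|z_n-u_n|$. Thus $\rho(\tilde\Theta,\Theta)\le CV$. The mean of $V$ is $O(\sigma)$ and its variance is $O(\sigma^2/N)$. For small $\sigma_0$, Chebyshev's inequality gives $\rho(\tilde\Theta,\Theta)\le\delta_1/2$ except with probability $C\sigma^2/N$.

When this inequality holds, $\Theta$ is feasible in the second step of the algorithm, and every feasible point lies within $\delta_1$ of $\Theta$. By (14) and the minimizing property,
$$
c\,\rho(\hat\Theta,\Theta)\le2\,\Xi+Ce^{-c/\sigma^2}.
$$
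Taking expectations and using (15) proves (13). This completes the proof of Theorem 4. ∎
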